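# Characteristic samples for RFSAs: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Residual Finite State Automata (RFSAs) are nondeterministic automata whose states define residual languages. Denis, Lemay and Terlutte proved that regular languages are polynomially characterizable using RFSAs exactly when the alphabet has one letter. We give a self-contained proof of both directions. For one letter, a Boolean recurrence replaces both the quadratic determinization bound and the DFA inference theorem on which the original proof depends. For larger alphabets, we compare two RFSAs which differ by a single transition. Finally, we show that the convergence theorem for their algorithm DeLeTe2 is false as printed, and we prove that it holds after adding one positive example.

*Keywords:* Grammatical inference; Residual languages; Characteristic samples; Boolean recurrences

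## 1. Introduction

This paper concerns the amount of data needed to infer a regular language. Polynomial samples suffice for Deterministic Finite Automata (DFAs) [4]. They do not suffice for Nondeterministic Finite Automata (NFAs), even over one letter [5]. RFSAs [2] lie between these two representations. Denis, Lemay and Terlutte [3, Proposition 7 and Corollary 1] showed that they behave like DFAs over one letter and like NFAs over two or more. This dichotomy is the result we reprove. We know of no earlier proof other than theirs.

Their one-letter argument combines three external results:

- a unary language with $n$ prime residual languages has at most $(n-1)^2+2$ nonempty residual languages;
- DFAs are identifiable from polynomial time and data [4];
- identifiability implies characterizability [5].

We will prove characterizability in Section 3 without any of them. By pumping, the language of an $n$-state unary RFSA obeys a recurrence of order at most $2n$. Two such languages which agree on the first $4n$ words are equal. This second step is the Boolean form of Massey's argument for linear shift registers [6, Theorem 1].

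For larger alphabets, we keep de la Higuera's idea of running cycles of different lengths in parallel [5], which is also used in [1]. We also keep the idea of [3] of reaching each cycle by means of a second letter. Our simplification here lies in the verification: the two automata differ by one transition, and each state is reached deterministically by some word.

Section 4 will treat the other theoretical result of [3], its Theorem 1 on the algorithm DeLeTe2. That statement cannot be proved as printed, so we give a counterexample and prove a corrected version. Sections 3 and 4 are independent, and neither relies on a result from the cited papers.

## 2. Preliminaries

### 2.1. Automata and residual languages

Let $\Sigma$ be a finite nonempty alphabet and let $A=\langle\Sigma,Q,Q_0,F,\delta\rangle$ be an NFA. Its *size* is its number of states, which we may take to be at least one. We write $L_A$ for its language and $L_{A,q}$ for the language accepted from the state $q$.

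The *residual languages* of $L$ are the sets $u^{-1}L=\{w\mid uw\in L\}$. By the definition of acceptance,

$$u^{-1}L_A=\bigcup_{q\in\delta(Q_0,u)}L_{A,q}. \tag{1}$$

A residual language is *prime* if it is not the union of the residual languages strictly included in it.

**Definition 1** (Denis et al. [2]). $A$ is an *RFSA* if every $L_{A,q}$ is a residual language of $L_A$.

By (1), $A$ is an RFSA as soon as each state $q$ has a word $u$ with $\delta(Q_0,u)=\{q\}$.

### 2.2. Samples and identification

A *sample* $S$ of $L$ consists of finite sets $S_+\subseteq L$ and $S_-\subseteq\Sigma^*\setminus L$. We then say that $L$, or an automaton recognizing it, is *consistent* with $S$. The size of $S$ is the total length of its words.

**Definition 2** (de la Higuera [5]). Regular languages over $\Sigma$ are *polynomially characterizable* using RFSAs if each RFSA $A$ can be assigned a sample $\mathcal T(A)$ of $L_A$, of size polynomial in that of $A$, such that $L_A=L_{A'}$ whenever $A$ is consistent with $\mathcal T(A')$ and $A'$ is consistent with $\mathcal T(A)$.

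**Definition 3** (Gold [4], de la Higuera [5]). They are *identifiable in the limit from polynomial time and data* using RFSAs if there are two algorithms $\mathcal T$ and $\mathcal L$ such that:

- from any sample, $\mathcal L$ computes a consistent RFSA in polynomial time;
- from any RFSA $A$, $\mathcal T$ computes a sample of $L_A$ of polynomial size;
- on every sample of $L_A$ containing $\mathcal T(A)$, the output of $\mathcal L$ recognizes $L_A$.

## 3. RFSAs have polynomial characteristic samples exactly over one letter

When $\Sigma=\{a\}$, we identify $a^t$ with the integer $t$. Given $D\subseteq\{1,\dots,k\}$, we say that $L$ *obeys the recurrence* $(k,D)$ if, for all $t\ge k$,

$$t\in L\iff t-d\in L\ \text{ for some } d\in D.$$

With the notation $R_i=(a^i)^{-1}L$, this means that $R_k=\bigcup_{d\in D}R_{k-d}$.

**Lemma 1.** *The language $L$ of a unary RFSA $A$ with $n$ states obeys a recurrence $(k,D)$ with $1\le k\le 2n$.*

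**Proof.** For each state $q$, let $i(q)$ be the least $i$ such that $L_{A,q}=R_i$. Among the $n+1$ integers $n,\dots,2n$, choose $k$ different from every $i(q)$. By (1), $R_k$ is a union of languages $R_{i(q)}$. It suffices to show that $i(q)<k$ for each term of this union.

Otherwise, some term has $i(q)=k+d$ with $d\ge1$. Shifting the inclusion $R_k\supseteq R_{k+d}$ gives

$$R_k\supseteq R_{k+d}\supseteq R_{k+2d}\supseteq\dots\supseteq R_{k+n!\,d}.$$

An accepting path of length at least $k\ge n$ contains a cycle of length at most $n$, which can be repeated to lengthen the path by $n!\,d$. Thus $R_k\subseteq R_{k+n!\,d}$. Hence $R_k=R_{k+d}$, contrary to the minimality of $i(q)$. □

**Lemma 2** (after Massey [6]). *If $L$ obeys $(k,D)$, $L'$ obeys $(l,E)$, and they agree below $k+l$, then $L=L'$.*

**Proof.** Suppose that $t\ge k+l$ is the first disagreement, say $t\in L\setminus L'$. Using alternately a recurrence and the agreement below $t$, we find $d\in D$ and $e\in E$ such that

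$$t\in L\ \Rightarrow\ t-d\in L\cap L'\ \Rightarrow\ t-d-e\in L\cap L'\ \Rightarrow\ t-e\in L\cap L'\ \Rightarrow\ t\in L'.$$

The four steps use the recurrences of $L$, $L'$, $L$ and $L'$. They apply because $t-d\ge l$ and $t-e\ge k$. This is a contradiction. □

**Theorem 1** (Denis et al. [3, Proposition 7]). *Regular languages over $\Sigma$ are polynomially characterizable using RFSAs exactly when $\Sigma$ has one letter.*

**Proof.** Let $\Sigma=\{a\}$. For an RFSA $A$ with $n$ states, let $\mathcal T(A)$ consist of the words of length less than $4n$, labelled according to $L_A$. By Lemmas 1 and 2, every RFSA with at most $n$ states which is consistent with $\mathcal T(A)$ recognizes $L_A$. Definition 2 follows by taking for $A$ the larger of the two automata.

Now let $\Sigma$ contain distinct letters $a$ and $b$, and let $n\ge2$. The automaton $A$ has an initial state $s$ and the states $(i,j)$ with $0\le j<i\le n$. Its final states are $(1,0)$ and all $(i,j)$ with $j\neq0$. Its transitions are

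$$(i,j)\xrightarrow{a}(i,\ j+1 \bmod i),\qquad s\xrightarrow{a}(i,1)\quad(2\le i\le n),$$

$$s\xrightarrow{b}(n,0)\xrightarrow{b}(n-1,0)\xrightarrow{b}\cdots\xrightarrow{b}(1,0).$$

Let $A'$ be $A$ with the extra transition $s\xrightarrow{a}(1,0)$. Both are RFSAs, since $\varepsilon$ leads only to $s$ and $b^{n+1-i}a^j$ leads only to $(i,j)$.

The paths using the extra transition accept exactly $a^+$. The automaton $A$ already accepts $a^t$ unless $t$ is a multiple of $N=\operatorname{lcm}(2,\dots,n)$. So the two languages are distinct, and the shortest word on which they differ is $a^N$.

The number $N$ outgrows every polynomial in $n$. Indeed, fix any $r$ distinct primes $p_1,\dots,p_r$. The largest power of $p_j$ not exceeding $n$ divides $N$ and is greater than $n/p_j$, so $N\ge n^r/(p_1\cdots p_r)$.

Since $A$ and $A'$ have at most $n^2$ states, samples $\mathcal T(A)$ and $\mathcal T(A')$ of polynomial size contain only words shorter than $N$ once $n$ is large. Each automaton is then consistent with the sample of the other, and Definition 2 fails. □

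The theorem is unchanged if only RFSAs with the fewest possible states are allowed, such as the canonical RFSAs of [2]. Replacing $A$ and $A'$ by smaller equivalent automata does not affect the argument.

The recurrence also gives the identification result directly.

**Corollary 1** (Denis et al. [3, Corollary 1]). *Regular languages over $\Sigma$ are identifiable in the limit from polynomial time and data using RFSAs exactly when $\Sigma$ has one letter.*

**Proof.** Suppose that $\mathcal T$ and $\mathcal L$ exist. If $A$ and $A'$ are both consistent with $\mathcal T(A)\cup\mathcal T(A')$, the output of $\mathcal L$ on this sample is equivalent to both. So Definition 2 holds, and $\Sigma$ has one letter.

Conversely, let $S$ be a unary sample and let $m$ be the first integer which it does not label. For $1\le k\le m$, put

$$D_k=\{d\in\{1,\dots,k\}\mid t-d\in S_+\Rightarrow t\in S_+\text{ whenever }k\le t<m\}.$$

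Let $B_k$ be the path $0\to1\to\dots\to k-1$ together with the transitions $k-1\to k-d$ for $d\in D_k$. Its initial state is $0$ and its final states are those in $S_+$. It is an RFSA, since $a^i$ leads only to $i$ for $i<k$, and its language obeys $(k,D_k)$. The learner outputs the first $B_k$ consistent with $S$. If there is none, it outputs the tree-shaped DFA recognizing $S_+$. This takes polynomial time.

Let $A$ have $n$ states, and let $S$ be a sample of $L_A$ containing the sample $\mathcal T(A)$ of Theorem 1, so that $m\ge4n$. Take $(k,D)$ from Lemma 1. Then $D\subseteq D_k$, so $L_A$ satisfies the recurrence $(k,D_k)$ for $k\le t<m$. Thus $B_k$ agrees with $A$ below $m$, and it recognizes $L_A$ by Lemma 2. The output is therefore some $B_l$ with $l\le k\le 2n$. It agrees with $A$ below $4n$, so it recognizes $L_A$ as well. □

## 4. Learning from inclusion relations

### 4.1. The target automaton and the algorithm

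We first recall the setting of [3, Section 5]. Let $L$ be a nonempty regular language, write $R_u=u^{-1}L$, and order words length-lexicographically. Call $u$ a *least word* if $R_u\neq\emptyset$ and no smaller word has the same residual language. Prefixes of least words are least words. Let $u_p$ be the greatest least word whose residual language is prime, and put

$$SP=\{u\le u_p\mid u\text{ is a least word}\},\qquad K=\{ux\mid u\in SP,\ x\in\Sigma,\ R_{ux}\ne\emptyset\}.$$

For $u\in SP$, the states of the automaton $A_u$ are the words $v\le u$ of $SP$. A state $v$ is initial if $R_v\subseteq L$ and final if $v\in L$. There is a transition $v\xrightarrow{x}v'$ if $R_{v'}\subseteq R_{vx}$.

For a sample $S$ of $L$, let $\mathit{Pref}$ be the set of prefixes of words of $S_+$. Write $u\prec v$ if there is no $w$ with $uw\in S_+$ and $vw\in S_-$, and write $u\simeq v$ if $u\prec v$ and $v\prec u$. The inclusion $R_u\subseteq R_v$ always implies $u\prec v$.

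**Definition 4** (Denis et al. [3]). $S$ is *complete* for $L$ if

1. $SP\cup K\subseteq \mathit{Pref}$;
2. $SP\cap L\subseteq S_+$;
3. for $u\in SP$ and $v\in SP\cup K$, $u\prec v$ implies $R_u\subseteq R_v$.

DeLeTe2 scans $\mathit{Pref}$ in increasing order. A word which is $\simeq$ to an existing state is discarded with all its extensions, and any other scanned word becomes a state. In the current automaton, $v$ is initial if $v\prec\varepsilon$ and final if $v\in S_+$. There is a transition $v\xrightarrow{x}v'$ if $vx\in\mathit{Pref}$ and $v'\prec vx$. (As the proof in [3] requires, this last test refers to all of $\mathit{Pref}$, discarded words included.) The algorithm stops when the current automaton is consistent with $S$, or when no word remains.

### 4.2. Completeness is not sufficient

Theorem 1 of [3] asserts that the output on every complete sample is $A_{u_p}$. However, the algorithm may stop too early.

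**Example 1.** Let $L=a+ba+ca^*$, with $a<b<c$. Its nonempty residual languages are $L$, $R_a=\{\varepsilon\}$, $R_b=\{a\}$ and $R_c=a^*$, and all four are prime. Hence $u_p=c$, $SP=\{\varepsilon,a,b,c\}$ and $K=\{a,b,c,ba,ca\}$.

Take $S_+=\{a,c,ba,ca\}$, and let $S_-$ consist of the words of length at most 3 outside $L$. Conditions 1 and 2 hold. For condition 3, each relation $R_u\not\subseteq R_v$ is witnessed by $w=c$ if $u=\varepsilon$, by $w=\varepsilon$ if $u=a$, by $w=a$ if $u=b$, and by $w=\varepsilon$ or $w=a$ if $u=c$. So $S$ is complete.

After creating the states $\varepsilon$, $a$ and $b$, the current automaton recognizes successively $\emptyset$, $\{a,c\}$ and $S_+$. The algorithm then stops, without having discarded any word. Its output rejects $caa\in L$.

The same sample is also complete for the finite language $S_+$. Hence no algorithm can identify every language from all of its complete samples.

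### 4.3. One more example suffices

Since $R_{u_p}$ is prime, it contains a word $w$ which lies in no residual language strictly included in $R_{u_p}$. Call $u_pw$ a *primality witness*. We claim no polynomial bound on its length.

**Theorem 2.** *On a complete sample $S$ of $L$, DeLeTe2 outputs $A_u$, where $u$ is the smallest word of $SP$ such that $A_u$ accepts all of $S_+$. If $S_+$ contains a primality witness, the output is $A_{u_p}$, which is an RFSA recognizing $L$.*

**Proof.** By induction on the length of a word $z$, a state $v$ of $A_u$ accepts $z$ only if $z\in R_v$, and it is reached by $z$ only if $R_v\subseteq R_z$. In particular, $A_u$ accepts only words of $L$.

Every word of a residual language $R$ lies in a prime residual language included in $R$: take a minimal residual language which contains the word and is included in $R$. All prime residual languages have a state in $A_{u_p}$. So if $xz\in R_v$, this automaton has a transition $v\xrightarrow{x}v'$ with $z\in R_{v'}$. By induction, each state $v$ of $A_{u_p}$ accepts all of $R_v$. Taking $R=L$ shows that $A_{u_p}$ is an RFSA recognizing $L$.

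As long as the scanned word is at most $u_p$, the states created are exactly the words of $SP$, in order. This follows by induction along the scan. A word of $SP$ is scanned because it lies in $\mathit{Pref}$ and its proper prefixes are states. By condition 3, it is $\simeq$ to no earlier state. Any other scanned word has the same residual language as an earlier state, and is discarded.

By conditions 1–3, the successive automata are then the $A_u$. None of them accepts a word of $S_-$, and $A_{u_p}$ accepts all of $S_+$. This proves the first assertion.

Finally, suppose that $A_u$ accepts a primality witness $u_pw$. The state $v$ reached after $u_p$ on an accepting path satisfies $w\in R_v\subseteq R_{u_p}$. This forces $R_v=R_{u_p}$, so $v=u_p$ and $u=u_p$. □

## 5. Conclusion

Both directions of the dichotomy depend only on the length of a shortest separating word. Over one letter, inequivalent RFSAs with at most $n$ states differ on a word shorter than $4n$, so the first $4n$ words form a characteristic sample. Over two letters, adding one transition can change the language while affecting only words of superpolynomial length. For DeLeTe2, the inclusion relations determine the automata which are built, and one further positive example prevents the algorithm from stopping before its target.
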